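# When Diffusion Over a Social Network Learns the Truth, and How Fast

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine exactly when the diffusion strategy of Zhao and Sayed, in which agents average their neighbors' Bayesian posteriors, learns the true state. We assume finitely many states, each with positive prior at some agent, a fixed primitive combination matrix, and finite Kullback–Leibler divergences. Signals are i.i.d. over time and may be arbitrarily dependent across agents. No prevailing signal is assumed. An explicit constant κ separates three almost sure outcomes: exponentially fast learning, learning with network regret asymptotic to 1/(κi) at time i, and failure at every agent. Consequently, global identifiability guarantees learning in every such signal model if, and only if, the combination matrix is nonsingular. For identifiable models with positive self-weights and signals independent across agents, we also prove that diffusion rejects every false state strictly faster than consensus. Dependent signals can reverse this order.**

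***Index Terms*—Social learning, diffusion, arithmetic averaging, dependent signals, convergence rate, consensus.**

## I. Introduction

In non-Bayesian social learning, each agent applies Bayes' rule to its own signal and then pools opinions with its neighbors. Two linear pooling rules are standard. The consensus rule of Jadbabaie *et al.* [2] uses the neighbors' previous beliefs, and the diffusion rule of Zhao and Sayed [1] uses their new posteriors. For consensus with positive self-weights, collective identifiability of the truth is the only condition needed on the finite signal model, even when signals are dependent across agents [2], [3]. Its exponential rate is studied in [4].

Our starting point is [1], which shows that diffusion learns almost surely when the signal spaces are finite, the truth is identifiable, and every agent has a *prevailing signal*. This is a single signal that is more likely under the truth than under every alternative the agent can distinguish from it. The speed advantage over consensus is supported there by simulation. Later work gives other sufficient conditions, including convex independence of the likelihoods [5], and treats random graphs [6].

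The closest result on rates is due to Kayaalp *et al.* [7], who identify the decay rate of a false belief with a Lyapunov exponent. The arXiv version of [7] allows dependent signals, quotes [1] without the prevailing-signal condition, and concludes that learning is exponentially fast. Example 1 below shows that both learning and its exponential speed need a further condition.

We give a condition that is necessary and sufficient, for general signal spaces with finite divergences. The only obstruction is that averaging may cancel the agents' evidence against a false event. Theorem 1 identifies the events for which this happens and shows that all other false events are rejected exponentially fast. The cancelled events interact through an explicit Gram matrix. A quadratic program in this matrix decides whether they all vanish, and if they do, it gives their exact power-law exponents.

Cancellation is a degenerate situation. In identifiable models it cannot occur if the combination matrix is nonsingular or the signals are pairwise independent, so prevailing signals are then unnecessary. It does occur, in some signal model, for every singular matrix. Theorem 2 proves the advantage over consensus observed in [1] for identifiable models with independent signals and positive self-weights. All rates here concern beliefs. Decision error probabilities are a different performance measure [8].

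## II. Problem Formulation

There are $N\ge2$ agents and a finite set $\Theta$ of events. One event $\theta^o$ is true, and the others are called false. Agent $k$ gives weight $\alpha_{\ell k}$ to agent $\ell$. The matrix $A=[\alpha_{\ell k}]$ is left-stochastic and primitive. We write $P=A^{\mathsf T}$, fix $n_0$ such that $P^{n_0}$ has positive entries, and let $y>0$ be the Perron vector:

$$P\mathbb 1=\mathbb 1,\qquad y^{\mathsf T}P=y^{\mathsf T},\qquad y^{\mathsf T}\mathbb 1=1. \tag{1}$$

The signal profiles $\xi_i=(\xi_{1,i},\dots,\xi_{N,i})$ are i.i.d. over time. The signal $\xi_{k,i}$ takes values in any measurable space and has density $L_k(\cdot|\theta^o)$. The joint law across agents is arbitrary. Agent $k$ knows the densities $L_k(\cdot|\theta)$, whose Kullback–Leibler divergences satisfy

$$D\big(L_k(\cdot|\theta^o)\,\|\,L_k(\cdot|\theta)\big)<\infty\quad\text{for all }k,\theta. \tag{2}$$

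This includes the model of [1].

The priors $\mu_{k,0}$ are deterministic, and every event has positive prior at some agent. An event excluded by all agents stays excluded, so this requirement is necessary for $\theta^o$ and costs nothing for the other events.

These assumptions hold throughout. We say that the model is *identifiable* if

$$\text{for each false }\theta,\quad L_k(\cdot|\theta)\ne L_k(\cdot|\theta^o)\ \text{ as distributions, for some }k. \tag{3}$$

Condition (3) is assumed only where stated.

For the analysis we extend the i.i.d. sequence to all $i\in\mathbb Z$ and set $\mathcal F_i=\sigma(\xi_j:j\le i)$. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm and take logarithms of vectors entrywise. The letters $c>0$ and $\tau\in(0,1)$ denote deterministic constants that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $i\to\infty$ along almost every sample path.

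## III. Diffusion Social Learning

The diffusion strategy is

$$\psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta)}{\sum_{\theta'}\mu_{k,i-1}(\theta')L_k(\xi_{k,i}|\theta')},\qquad \mu_{k,i}(\theta)=\sum_\ell\alpha_{\ell k}\psi_{\ell,i}(\theta). \tag{4}$$

The consensus strategy, which appears only in Section V, replaces the second step by

$$\mu_{k,i}(\theta)=\alpha_{kk}\psi_{k,i}(\theta)+\sum_{\ell\ne k}\alpha_{\ell k}\mu_{\ell,i-1}(\theta). \tag{5}$$

Agent $k$ *learns* if $\mu_{k,i}(\theta^o)\to1$. The network belief and the network regret are

$$w_i(\theta)=\sum_ky_k\mu_{k,i}(\theta),\qquad Q_i=-\sum_ky_k\log\mu_{k,i}(\theta^o). \tag{6}$$

The mean $\mathbb EQ_i$ is the network risk of [1].

Define

$$r_{k,i}(\theta)=\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta^o)},\qquad d_{k,i}(\theta)=r_{k,i}(\theta)-1,\qquad z_{k,i}=\sum_\theta\mu_{k,i-1}(\theta)r_{k,i}(\theta).$$

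We have $\mathbb Er_{k,i}\le1$. By (2), $r_{k,i}>0$ a.s. and $\mathbb E|\log r_{k,i}|<\infty$. Dropping the agent index gives the corresponding vector in $\mathbb R^N$. Put $R_i=\operatorname{diag}(r_i)$, $Z_i=\operatorname{diag}(z_i)$ and $M_i(\theta)=PR_i(\theta)$. Then (4) becomes

$$\mu_i(\theta)=M_i(\theta)Z_i^{-1}\mu_{i-1}(\theta). \tag{7}$$

We call a false event $\theta$ *cancelled* if

$$y^{\mathsf T}M_n(\theta)\cdots M_1(\theta)\mathbb 1=1\quad\text{a.s.} \tag{8}$$

for $n=1,\dots,N$. Let $\mathcal C$ be the set of cancelled events. For $\theta\in\mathcal C$, the case $n=1$ reads $\sum_ky_kr_{k,1}(\theta)=1$. Hence these ratios are bounded and have mean one.

For $\theta,\theta'\in\mathcal C$, let $\Gamma^{\theta\theta'}=\mathbb E[r_1(\theta)r_1(\theta')^{\mathsf T}]$. Let $K^{\theta\theta'}$ be the $N\times N$ solution of the linear system

$$K=P(\Gamma^{\theta\theta'}\circ K)P^{\mathsf T},\qquad y^{\mathsf T}Ky=1, \tag{9}$$

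where $\circ$ is the entrywise product. Lemma 4 shows that this solution exists and is unique. Define a matrix $G$ indexed by $\mathcal C$ and a constant $\kappa$ by

$$G(\theta,\theta')=\sum_ky_kK^{\theta\theta'}_{kk}\big(\Gamma^{\theta\theta'}_{kk}-1\big),\qquad \kappa=\min_{x\ge0,\ \|x\|=1}x^{\mathsf T}Gx. \tag{10}$$

We set $\kappa=\infty$ if $\mathcal C$ is empty.

Condition (8) can be tested through the mean and variance of its left side. Thus $\mathcal C$, $G$ and $\kappa$ depend only on $A$ and on the first two joint moments of the likelihood ratios.

## IV. Convergence Analysis

We begin with a summable version of the risk inequality of [1].

**Lemma 1:** $\sup_{i\ge n_0}\mathbb EQ_i<\infty$, and $\sum_i\sum_k\mathbb E(\sqrt{z_{k,i}}-1)^2<\infty$.

*Proof:* Since $R_i(\theta^o)=I$, recursion (7) gives

$$\mu_{k,n_0}(\theta^o)\ge c\prod_{j=1}^{n_0}\|z_j\|^{-1}.$$

As $\mathbb Ez_{k,j}\le1$, it follows that $\mathbb EQ_{n_0}<\infty$. Convexity of $-\log$ and (1) give

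$$Q_i\le Q_{i-1}+\sum_ky_k\log z_{k,i}. \tag{11}$$

Since $\log z\le2(\sqrt z-1)=z-1-(\sqrt z-1)^2$, we obtain

$$\mathbb EQ_i\le\mathbb EQ_{i-1}-\sum_ky_k\,\mathbb E(\sqrt{z_{k,i}}-1)^2.$$

Summing over $i>n_0$ and using $Q_i\ge0$ proves both claims. ∎

In particular, $z_{k,i}\to1$ and $\sum_i(z_{k,i}-1)^2<\infty$ a.s.

Next we compare the belief profile $u_i(\theta)=\mu_i(\theta)/w_i(\theta)$ with a stationary process. The construction of that process is classical for products of positive random matrices [9]. Call a positive vector $v$ *normalized* if $y^{\mathsf T}v=1$, and let $\nu_i^{(n)}$ be the normalization of $M_i\cdots M_{i-n+1}\mathbb 1$.

**Lemma 2:** For each $\theta$, the limit $\nu_i=\lim_n\nu_i^{(n)}$ exists a.s. It is a positive, adapted, stationary ergodic sequence, and $\nu_i=M_i\nu_{i-1}/(y^{\mathsf T}M_i\nu_{i-1})$. Moreover:

(a) $\mathbb E\big[\|\nu_i-\nu_i^{(n)}\|\,\big|\,\mathcal F_{i-n}\big]\le c\tau^n$.

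(b) $\log\nu_{k,i}$ is integrable, and it is bounded if the signal spaces are finite.

(c) Almost surely, $u_{k,i}/\nu_{k,i}\to1$ and $\sum_i\|u_i-\nu_i\|^2<\infty$.

*Proof:* We use Hilbert's projective metric on positive vectors,

$$h(u,v)=\max_k\log(u_k/v_k)-\min_k\log(u_k/v_k).$$

It is complete on normalized vectors, and for such vectors

$$|\log(u_k/v_k)|\le h(u,v),\qquad \|u-v\|\le c\min\{h(u,v),1\}. \tag{12}$$

A nonnegative matrix without zero rows does not increase $h$. By Birkhoff's theorem [10], a positive matrix whose entries have ratios at most $e^{h_0/2}$ has an image of diameter at most $h_0$, and it contracts $h$ by the factor $\tau_0=\tanh(h_0/4)$.

Let $\underline r_j$ and $\overline r_j$ be the smallest and largest of $1,r_{1,j},\dots,r_{N,j}$. Entrywise,

$$\underline r_jP\le M_j\le\overline r_jP. \tag{13}$$

Choose $b$ so that the event $\{1/b\le\underline r_j,\ \overline r_j\le b\}$ has positive probability. Call a block of $n_0$ consecutive times *good* if this event occurs at each of them. Birkhoff's theorem applies to the product over a good block, with a deterministic $h_0>0$.

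The truncated metric $\bar h=\min\{h,h_0/\tau_0\}$ is therefore never increased by $M_j$. It is contracted by $\tau_0$ over a good block, because $\min\{\tau_0h,h_0\}=\tau_0\bar h$. Counting disjoint good blocks gives, for all positive $u,v$,

$$\bar h(M_i\cdots M_{j+1}u,\,M_i\cdots M_{j+1}v)\le T_{j,i}\,\bar h(u,v),$$

where $T_{j,i}$ is independent of $\mathcal F_j$ and $(\mathbb ET_{j,i}^2)^{1/2}\le c\tau^{i-j}$.

For $m\ge n$ we get $\bar h(\nu_i^{(m)},\nu_i^{(n)})\le cT_{i-n,i}$, which tends to zero a.s. Hence the limit exists, satisfies the recursion, and obeys (a). It is a fixed function of $(\xi_i,\xi_{i-1},\dots)$, so it is stationary and ergodic. Applying the recursion $n_0$ times and using (13) gives

$$c\prod_{j=i-n_0+1}^{i}\underline r_j/\overline r_j\le\nu_{k,i}\le1/y_k,$$

which proves (b).

For (c), put $\zeta_j=\max_k|\sqrt{z_{k,j}}-1|$. The vectors $\mu_j$ are positive for $j\ge n_0$. The matrix in (7) differs from $M_j$ entrywise by the factors $1/z_{k,j}$. Thus, for $j>n_0$,

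$$\bar h(\mu_j,M_j\mu_{j-1})\le\min\Big\{2\max_k|\log z_{k,j}|,\ h_0/\tau_0\Big\}\le c\zeta_j.$$

By the triangle inequality,

$$\bar h(u_i,\nu_i)\le cT_{n_0,i}+c\sum_{j=n_0+1}^iT_{j,i}\zeta_j.$$

The $L^2$ norm of the right side is at most $c\tau^i+c\sum_j\tau^{i-j}(\mathbb E\zeta_j^2)^{1/2}$. By Lemma 1 and Young's convolution inequality, this sequence is square summable. Hence $\sum_i\bar h(u_i,\nu_i)^2<\infty$ a.s., and (12) gives (c). ∎

The limit in the next lemma is the exponent of [7], obtained here without assuming that the agents learn. We need to know exactly when it vanishes. The invariant-subspace step is in the spirit of the theory of matrix semigroups with constant spectral radius [11], [12].

**Lemma 3:** Let $\theta$ be false, and put $\rho(\theta)=-\mathbb E\log(y^{\mathsf T}M_1\nu_0)$. Then $0\le\rho(\theta)<\infty$, and for every $k$,

$$\frac1i\log\mu_{k,i}(\theta)\to-\rho(\theta)\quad\text{a.s.} \tag{14}$$

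Moreover, $\rho(\theta)=0$ if, and only if, $\theta\in\mathcal C$. In that case $\nu_i=M_i\nu_{i-1}$, $\mathbb E\nu_i=\mathbb 1$, and (8) holds for every $n$.

*Proof:* The logarithm defining $\rho$ is integrable by (13). Lemmas 1 and 2(c) give

$$w_i(\theta)/w_{i-1}(\theta)=y^{\mathsf T}M_iZ_i^{-1}u_{i-1}=(1+o(1))\,y^{\mathsf T}M_i\nu_{i-1}.$$

The ergodic theorem yields $i^{-1}\log w_i(\theta)\to-\rho$. By Lemma 2(b), stationarity and the Borel–Cantelli lemma, $i^{-1}\log\nu_{k,i}\to0$. Together with Lemma 2(c), this proves (14).

We have $\mathbb E\,y^{\mathsf T}M_1\nu_0\le1$, and $-\log t\ge1-t$ with equality only at $t=1$. Hence $\rho\ge0$, with equality exactly when

$$y^{\mathsf T}M_1\nu_0=1\quad\text{a.s.} \tag{15}$$

Suppose (15) holds. Then $\nu_i=M_i\nu_{i-1}$. Taking means in (15) forces $\mathbb Er_{k,1}=1$ for all $k$, so $\mathbb E\nu_0=P\,\mathbb E\nu_0$. Therefore $\mathbb E\nu_0=\mathbb 1$. Averaging the identity $y^{\mathsf T}M_n\cdots M_1\nu_0=1$ over the independent vector $\nu_0$ gives (8) for every $n$.

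Conversely, let $\theta\in\mathcal C$, and let $\mathcal M$ be the support of the law of $M_1$. By continuity, (8) holds for every product of at most $N$ elements of $\mathcal M$. Let $\mathcal V_n$ be the span of the vectors obtained by applying at most $n$ elements of $\mathcal M$ to $\mathbb 1$. These spaces increase, and they remain constant once two consecutive ones agree. Since $\dim\mathcal V_0=1$, the space $\mathcal V_{N-1}$ is invariant under $\mathcal M$.

For each $M\in\mathcal M$, the functional $y^{\mathsf T}(M-I)$ vanishes on the vectors spanning $\mathcal V_{N-1}$. Since $\nu_0=\lim_n\nu_0^{(n)}$ lies in $\mathcal V_{N-1}$ a.s., (15) follows. ∎

It remains to study the cancelled events. In Lemmas 4–6 we assume $\mathcal C\neq\varnothing$. For $\theta,\theta'\in\mathcal C$, define

$$G_i(\theta,\theta')=\sum_ky_k\nu_{k,i}(\theta)\nu_{k,i}(\theta')\big(\Gamma_{kk}^{\theta\theta'}-1\big).$$

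These matrices are symmetric and uniformly bounded. They are positive semidefinite because

$$x^{\mathsf T}G_ix=\sum_ky_k\,\mathbb E\Big[\Big(\sum_{\theta\in\mathcal C}x_\theta\nu_{k,i}(\theta)d_{k,i+1}(\theta)\Big)^2\,\Big|\,\mathcal F_i\Big]. \tag{16}$$

**Lemma 4:** The unique solution of (9) is $\mathbb E[\nu_0(\theta)\nu_0(\theta')^{\mathsf T}]$. Consequently, $G=\mathbb EG_i$ is positive semidefinite. Moreover,

$$\big\|\mathbb E[G_{i+n}|\mathcal F_i]-G\big\|\le c\tau^n. \tag{17}$$

*Proof:* The stated matrix is positive, and it solves (9) by stationarity and the identity $\nu_1=PR_1\nu_0$. The map $K\mapsto P(\Gamma^{\theta\theta'}\circ K)P^{\mathsf T}$ is represented by a nonnegative matrix with the zero pattern of $P\otimes P$, so it is primitive. Since it has a positive fixed vector, its Perron eigenvalue is one and is simple. This proves uniqueness.

For (17), replace each $\nu_{i+n}$ in $G_{i+n}$ by $\nu_{i+n}^{(n)}$. The resulting matrix is independent of $\mathcal F_i$. By Lemma 2(a), the replacement changes both the conditional and the unconditional mean by at most $c\tau^n$. ∎

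We use two standard facts about a uniformly bounded adapted sequence $X_i$ [13, Ch. 2].

- **(F1)** If $X_i\ge0$ and $\sum_iX_i<\infty$ a.s., then $\sum_i\mathbb E[X_{i+n}|\mathcal F_i]<\infty$ a.s. for each fixed $n$.
- **(F2)** If $\sum_iX_i^2<\infty$ a.s., then $\sum_i(X_i-\mathbb E[X_i|\mathcal F_{i-1}])$ converges a.s.

The first is the conditional Borel–Cantelli lemma applied $n$ times. The second follows from the first, since a martingale with finite predictable quadratic variation converges.

From now on, $w_i$ denotes the positive vector $(w_i(\theta))_{\theta\in\mathcal C}$. The next lemma is the main step. It reduces the random network recursion to a deterministic one, with an error that converges.

**Lemma 5:** Almost surely:

(a) $Gw_i\to0$.

(b) For every $x\in\ker G$, the sequence $x^{\mathsf T}\log w_i$ has a finite limit.

(c) If $\kappa>0$, then $w_i\to0$ and $\log w_i+G\sum_{j=0}^{i-1}w_j$ has a finite limit.

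*Proof:* Define the uniformly bounded quantities

$$\delta_i(\theta)=u_i(\theta)-\nu_i(\theta),\qquad e_{k,i}=\sum_{\theta\in\mathcal C}\mu_{k,i-1}(\theta)d_{k,i}(\theta),$$

$$\eta_i=\|e_i\|+\max_{\theta\in\mathcal C}\|\delta_{i-1}(\theta)\|+1/i.$$

By Markov's inequality and the Borel–Cantelli lemma, all ratios $r_{k,i}$ are eventually at most $i^2$. By Lemma 3, the false events outside $\mathcal C$ therefore make an exponentially small contribution to $z_{k,i}-1$. Using Lemmas 1 and 2(c), we conclude that

$$z_{k,i}=1+e_{k,i}+O(\eta_i^2),\qquad\sum_i\eta_i^2<\infty.$$

Fix $\theta\in\mathcal C$. Expand $w_i(\theta)/w_{i-1}(\theta)=y^{\mathsf T}R_iZ_i^{-1}(\nu_{i-1}+\delta_{i-1})$ and use (15). This gives

$$\frac{w_i(\theta)}{w_{i-1}(\theta)}=1+X_i+O(\eta_i^2),\qquad X_i=\sum_ky_kr_{k,i}\big(\delta_{k,i-1}-\nu_{k,i-1}e_{k,i}\big). \tag{18}$$

The sequence $X_i$ is uniformly bounded and is $O(\eta_i)$. In particular,

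$$\|w_i-w_{i-1}\|=O(\eta_i\|w_{i-1}\|). \tag{19}$$

We have $\mathbb Er_{k,i}=1$, $y^{\mathsf T}\delta_{i-1}=0$ and $\mathbb E[e_{k,i}|\mathcal F_{i-1}]=0$. Hence $\mathbb E[X_i|\mathcal F_{i-1}]=-g_{i-1}(\theta)$, where

$$g_{i-1}(\theta)=\sum_ky_k\,\mathbb E\big[\nu_{k,i-1}(\theta)d_{k,i}(\theta)e_{k,i}\,\big|\,\mathcal F_{i-1}\big]. \tag{20}$$

Taking logarithms in (18) and applying (F2), we find that

$$\log w_i+\sum_{j=0}^{i-1}g_j\quad\text{has a finite limit.} \tag{21}$$

*Part (b).* If $Gx=0$, the mean of (16) is zero. Thus $\sum_\theta x_\theta\nu_{k,i-1}(\theta)d_{k,i}(\theta)=0$ a.s. for every $k$. By (20), $x^{\mathsf T}g_{i-1}=0$, and (21) gives the claim for this $x$. Applying this to a basis of $\ker G$ gives the claim for all $x$ simultaneously.

*Part (a).* Since $\mu_{k,i}(\theta)=w_i(\theta)(\nu_{k,i}(\theta)+\delta_{k,i}(\theta))$, we have

$$\sum_{\theta\in\mathcal C}w_i(\theta)\nu_{k,i}(\theta)d_{k,i+1}(\theta)=e_{k,i+1}+O(\eta_{i+1})=O(\eta_{i+1}).$$

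The left side is uniformly bounded, so (F1) and (16) give $\sum_iw_i^{\mathsf T}G_iw_i<\infty$.

Fix $n$. By (19), $\|w_{i+n}-w_i\|$ is square summable. Also,

$$w_i^{\mathsf T}G_{i+n}w_i\le2w_{i+n}^{\mathsf T}G_{i+n}w_{i+n}+c\|w_{i+n}-w_i\|^2.$$

A second use of (F1) shows that $s_i^{(n)}=w_i^{\mathsf T}\mathbb E[G_{i+n}|\mathcal F_i]w_i$ is summable over $i$. By (17),

$$w_i^{\mathsf T}Gw_i\le s_i^{(n)}+c\tau^n\|w_i\|^2. \tag{22}$$

Letting $i\to\infty$ and then $n\to\infty$ gives $w_i^{\mathsf T}Gw_i\to0$. Since $G$ is positive semidefinite, $Gw_i\to0$.

*Part (c).* The left side of (22) is at least $\kappa\|w_i\|^2$. Choosing $n$ with $c\tau^n\le\kappa/2$ gives $\sum_i\|w_i\|^2<\infty$. By Cauchy–Schwarz, $\sum_i\eta_{i+1}\|w_i\|<\infty$. Substituting the definition of $e_{k,i+1}$ into (20) gives

$$g_i=G_iw_i+O(\eta_{i+1}\|w_i\|).$$

In view of (21), it remains to show that $\sum_i(G_i-G)w_i$ converges.

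We use the Poisson-equation method of stochastic approximation [14]. By (17), the matrices

$$H_i=\sum_{n\ge0}\big(\mathbb E[G_{i+n}|\mathcal F_i]-G\big)$$

are uniformly bounded. They satisfy $G_i-G=H_i-\mathbb E[H_{i+1}|\mathcal F_i]$. Therefore

$$(G_i-G)w_i=\big(H_{i+1}-\mathbb E[H_{i+1}|\mathcal F_i]\big)w_i+\big(H_iw_i-H_{i+1}w_{i+1}\big)+H_{i+1}(w_{i+1}-w_i).$$

The first terms have a convergent sum by (F2). The second terms telescope, and $w_i\to0$. The third terms are absolutely summable by (19). ∎

The recursion in Lemma 5(c) is a perturbed gradient descent on an exponential loss, with $\sqrt\kappa$ playing the role of the margin. The next lemma is a form of the maximum-margin phenomenon of [15], [16]. We prove the version we need, using the relative-entropy function familiar from replicator dynamics.

**Lemma 6:** Let $\kappa>0$, and let $\mathcal X$ be the set of minimizers in (10). The vector $Gx^\star$ is the same for all $x^\star\in\mathcal X$, and $Gx^\star\ge\kappa\mathbb 1$. Every positive sequence with the properties in Lemma 5(c) satisfies

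$$i\|w_i\|\to\frac1\kappa,\qquad\frac{\log w_i}{\log i}\to-\frac{Gx^\star}{\kappa}.$$

*Proof:* First-order optimality gives $Gx\ge\kappa\mathbb 1$ for $x\in\mathcal X$. For $x,x'\in\mathcal X$ it follows that $(x-x')^{\mathsf T}G(x-x')\le0$, so $Gx=Gx'$.

Let $a$ be the limit in Lemma 5(c), and put

$$v_i=\exp\Big(a-G\sum_{j=0}^{i-1}w_j\Big),\qquad\lambda_i=\|v_i\|,\qquad p_i=v_i/\lambda_i,\qquad q_i=p_i^{\mathsf T}Gp_i\ge\kappa.$$

Then $w_i=\lambda_i(p_i+o(1))$ and $\lambda_i\to0$. Also $\sum_i\lambda_i=\infty$, since otherwise $v_i$ would have a positive limit. From the definition of $v_i$,

$$\log v_{i+1}-\log v_i=-\lambda_i(Gp_i+o(1)),\qquad\frac{\lambda_{i+1}}{\lambda_i}=1-\lambda_i(q_i+o(1)). \tag{23}$$

For positive probability vectors $p$, let $F(p)=\min_{x\in\mathcal X}D(x\|p)$. Choose $x$ attaining this minimum at $p_i$. By (23) and Cauchy–Schwarz,

$$F(p_{i+1})-F(p_i)\le\lambda_i\big(x^{\mathsf T}Gp_i-q_i+o(1)\big)\le-\lambda_i\big(q_i-\sqrt{\kappa q_i}+o(1)\big).$$

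Fix $\varepsilon>0$. On the set $\{F\ge\varepsilon\}$, the value $p^{\mathsf T}Gp$ is bounded away from $\kappa$. Otherwise some sequence in that set would converge to a point $x\in\mathcal X$, and $D(x\|p)$ would tend to zero along it.

Hence there is $\gamma>0$ such that, for large $i$, $F$ decreases by at least $\gamma\lambda_i$ whenever $F(p_i)\ge\varepsilon$. At all other times it increases by at most $o(1)$. Since $F\ge0$ and $\sum_i\lambda_i=\infty$, we obtain $\limsup_iF(p_i)\le\varepsilon$.

Thus $F(p_i)\to0$, and Pinsker's inequality shows that $p_i$ approaches $\mathcal X$. Therefore $q_i\to\kappa$ and $Gp_i\to Gx^\star$. By (23), $1/\lambda_{i+1}-1/\lambda_i\to\kappa$, so $i\lambda_i\to1/\kappa$. Summing the first relation in (23) gives the second limit. ∎

We can now state the main result.

**Theorem 1:** Under the assumptions of Section II, the following hold almost surely for the diffusion strategy (4).

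(a) Every false event $\theta\notin\mathcal C$ is rejected by every agent at the exponential rate $\rho(\theta)>0$. In particular, if $\kappa=\infty$, all agents learn exponentially fast.

(b) If $0<\kappa<\infty$, all agents learn, and

$$\lim_{i\to\infty}iQ_i=\frac1\kappa,\qquad\lim_{i\to\infty}\frac{\log w_i(\theta)}{\log i}=-\frac{[Gx^\star]_\theta}{\kappa}\le-1\quad(\theta\in\mathcal C), \tag{24}$$

where $x^\star$ is any minimizer in (10). For finite signal spaces, the second limit also holds with any $\mu_{k,i}(\theta)$ in place of $w_i(\theta)$.

(c) If $\kappa=0$, the beliefs $\mu_{k,i}(\theta^o)$ converge to a common limit in $(0,1)$. Every network belief $w_i(\theta)$ converges. The false events with a positive limit are exactly those in

$$\mathcal K=\{\theta\in\mathcal C:\ x_\theta>0\text{ for some }x\ge0\text{ with }Gx=0\}.$$

Hence diffusion learns the truth if, and only if, $\kappa>0$. The probability of learning is zero or one, and it is the same for all admissible priors.

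*Proof:* Part (a) is Lemma 3.

For (b), part (a) shows that $\sum_ky_k(1-\mu_{k,i}(\theta^o))$ differs from $\|w_i\|$ by an exponentially small amount. Lemmas 5 and 6 now give learning and (24), since $-\log t\sim1-t$ as $t\to1$. The statement about individual agents follows from Lemma 2(b) and (c).

For (c), the set $\mathcal K$ is nonempty because $G$ is positive semidefinite and $\kappa=0$. By adding vectors, we can choose $x\ge0$ in $\ker G$ with support exactly $\mathcal K$. All entries of $\log w_i$ are nonpositive, so Lemma 5(b) gives $\liminf_iw_i(\theta)>0$ for each $\theta\in\mathcal K$. By Lemma 5(a), every limit point of $w_i$ is a nonnegative element of $\ker G$. Its support is therefore exactly $\mathcal K$.

Let $w$ and $w'$ be two limit points. Applying Lemma 5(b) to $x=w-w'$ gives

$$\sum_{\theta\in\mathcal K}\big(w(\theta)-w'(\theta)\big)\big(\log w(\theta)-\log w'(\theta)\big)=0.$$

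As in Birch's uniqueness argument for log-linear models, every term is nonnegative, so $w=w'$. Thus $w_i$ converges, and by (a), $w_i(\theta^o)$ converges to a limit below one.

Since $\nu_i(\theta^o)=\mathbb 1$, Lemma 2(c) shows that all $\mu_{k,i}(\theta^o)$ share this limit. It is positive by Lemma 1 and Fatou's lemma. ∎

The criterion is often easy to apply. Say that a probability vector $x$ on the false events *mimics the truth* if

$$\sum_\theta x_\theta L_k(\cdot|\theta)=L_k(\cdot|\theta^o)\quad\text{for all }k\text{ simultaneously.} \tag{25}$$

**Corollary 1:** Suppose the model is identifiable.

(a) If $A$ is nonsingular, or if the signals are pairwise independent across agents, then all agents learn exponentially fast a.s.

(b) If no $x$ mimics the truth, then all agents learn a.s., whatever the dependence across agents.

(c) Suppose $A$ is reversible, meaning $y_k\alpha_{\ell k}=y_\ell\alpha_{k\ell}$ for all $k,\ell$, as holds for Metropolis weights. Then a false event $\theta$ is cancelled exactly when $A^{\mathsf T}r_1(\theta)=\mathbb 1$ a.s. Learning fails exactly when some $x$ supported on $\mathcal C$ mimics the truth.

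*Proof:* Write $\langle u,v\rangle=\sum_ky_ku_kv_k$, and let $\theta\in\mathcal C$. Take (8) with $n+1$ factors and average over the middle signals. This gives $y^{\mathsf T}R_{n+1}P^nR_1\mathbb 1=1$. Since $y^{\mathsf T}r_i=1$, it follows that $\langle d_{n+1},P^nd_1\rangle=0$ a.s. The two vectors are independent copies, so by continuity

$$\langle d,P^nd\rangle=0\quad\text{for all }n\ge1\text{ and all }d\text{ in the support of }d_1(\theta). \tag{26}$$

If $A$ is nonsingular, the Cayley–Hamilton theorem expresses $I$ as a linear combination of $P,\dots,P^N$. Then (26) gives $d=0$, contradicting (3). If the signals are pairwise independent, the variance of $y^{\mathsf T}d_1=0$ is $\sum_ky_k^2\mathbb Ed_{k,1}^2$, which gives the same contradiction. In both cases $\mathcal C$ is empty, proving (a).

For a probability vector $x$ on $\mathcal C$, apply Jensen's inequality to $\nu_i$ in the mean of (16). Since $\mathbb E\nu_i=\mathbb 1$,

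$$x^{\mathsf T}Gx\ge\sum_ky_k\,\mathbb E\Big(\sum_\theta x_\theta r_{k,1}(\theta)-1\Big)^2. \tag{27}$$

The right side vanishes exactly when (25) holds. This proves (b).

If $A$ is reversible, then $P$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and (26) with $n=2$ gives $Pd=0$. Conversely, $Pr_1(\theta)=\mathbb 1$ implies $M_i\mathbb 1=\mathbb 1$, so $\theta\in\mathcal C$ and $\nu_i(\theta)=\mathbb 1$. Equality then holds in (27), which proves (c). ∎

Part (b) contains the theorem of [1]. Evaluating (25) at a prevailing signal of agent $k$ forces $x$ to vanish on every event that $k$ can distinguish from $\theta^o$. By (3), no probability vector can do this for all $k$.

## V. Examples and Comparison with Consensus

Both non-exponential outcomes occur on every network whose combination matrix is singular.

**Example 1:** Let $A^{\mathsf T}v=0$, with $v\ne0$ and $\max_k|v_k|\le1$. At each time, all agents observe the same fair random sign $s\in\{-1,1\}$. Their likelihoods are

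$$L_k(s|\theta)=\tfrac12(1+a_\theta v_ks),$$

where $a_{\theta^o}=0$ and $0<|a_\theta|<1$ for false $\theta$. The model is identifiable. Since $Pr_i(\theta)=\mathbb 1$, every false event is cancelled and $\nu_i=\mathbb 1$. Hence

$$G(\theta,\theta')=\sigma^2a_\theta a_{\theta'},\qquad\sigma^2=\sum_ky_kv_k^2.$$

Suppose first that $a_\theta>0$ for all false $\theta$, and let $a_{\min}$ be the smallest of these values. Prevailing signals then exist, and Theorem 1 gives

$$Q_i\sim\frac1{\sigma^2a_{\min}^2\,i},\qquad\mu_{k,i}(\theta)=i^{-a_\theta/a_{\min}+o(1)}.$$

Thus learning can be polynomially slow under the assumptions of [1], and every exponent in $[1,\infty)$ occurs.

If instead the $a_\theta$ take both signs, then $\kappa=0$ and every false event keeps a positive belief in the limit. Yet any agent with $v_k\ne0$ and a positive prior on $\theta^o$ would learn on its own. For a direct check, take $a_\theta\in\{0,\frac12,-\frac12\}$ and uniform priors. Then $z_{k,i}=1$ at every step, and the beliefs never move.

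Together with Corollary 1(a), this proves the following.

**Corollary 2:** For a primitive left-stochastic matrix $A$, diffusion learns in every identifiable model of Section II if, and only if, $A$ is nonsingular.

Singular examples include uniform weights on a complete graph, and weights $1/3$ on a ring whose length is divisible by three.

We now compare (4) with (5). For mean-square estimation, such a comparison was made in [17]. The first assertion below is known for finite signal spaces [3], [4]. The new part is the ordering of the two rates.

**Theorem 2:** Suppose the model is identifiable and $\alpha_{kk}>0$ for all $k$. Under consensus, every agent a.s. rejects each false event $\theta$ at a deterministic exponential rate $\rho_c(\theta)>0$. If the signals are mutually independent across agents, then

$$\rho(\theta)>\rho_c(\theta)\quad\text{for every false }\theta.$$

For dependent signals, the inequality is reversed whenever $\theta\in\mathcal C$.

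*Proof:* Put $\Delta=\operatorname{diag}(\alpha_{kk})$. The consensus recursion is

$$\mu_i=(P-\Delta+\Delta R_iZ_i^{-1})\mu_{i-1}.$$

Let $M_i^c=P+\Delta(R_i-I)$. The proof of Lemma 1 applies with $1+\|z_j\|$ in the initial bound and with $y_k\alpha_{kk}$ in place of $y_k$ in (11). The matrix $M_i^c$ satisfies (13), and the update matrix differs from it entrywise by factors $1$ or $1/z_{k,i}$. These are the only properties used to prove Lemma 2 and (14). Hence $\rho_c$ exists, and it is nonnegative because $\mathbb EM_i^c\le P$.

If $\rho_c=0$, the argument following (15) gives (8) for the matrices $M_i^c$. Let $E$ be in the support of $\Delta(R_1-I)$. The cases $n=1,2$ give

$$y^{\mathsf T}(P+E)\mathbb 1=y^{\mathsf T}(P+E)^2\mathbb 1=1.$$

Thus $y^{\mathsf T}E^2\mathbb 1=0$. Since $E$ is diagonal, $E=0$, contradicting (3). Therefore $\rho_c>0$, which also proves the last assertion.

By the recursion in Lemma 2, $-\mathbb E\log(y^{\mathsf T}M_n\cdots M_1\nu_0)=n\rho$. Lemma 2(b) then gives

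$$\rho=-\lim_{n\to\infty}\frac1n\,\mathbb E\log\big(y^{\mathsf T}M_n\cdots M_1\mathbb 1\big), \tag{28}$$

and likewise for $\rho_c$.

Now assume independence across agents. Following Lindeberg's replacement method, we turn the consensus product in (28) into the diffusion product one column at a time. All intermediate matrices satisfy (13).

Consider the replacement of column $k$ at time $j$. Only this column depends on $r=r_{k,j}$. Condition on all other signals. Let $\phi^{\mathsf T}$ and $\phi'$ be the parts of the product to the left and right of the $j$th matrix. The scalar product equals $U+V'(r-1)$ before the replacement and $U+V(r-1)$ after it. Here $U$ is its value at $r=1$, and

$$0\le V'=\phi_kP_{kk}\phi'_k\le V=\sum_\ell\phi_\ell P_{\ell k}\phi'_k\le U.$$

The function $f_k(t)=-\mathbb E\log(1+t(r-1))$ is finite, convex and nonnegative on $[0,1]$, with $f_k(0)=0$. It is therefore nondecreasing and superadditive. By independence, the replacement increases the expected negative logarithm by

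$$\mathbb E\big[f_k(V/U)-f_k(V'/U)\big]\ge\mathbb Ef_k\big((V-V')/U\big)\ge0. \tag{29}$$

For strictness, choose an agent $k$ that distinguishes $\theta$ from $\theta^o$. Then $f_k(t)>0$ for $t>0$. By primitivity, there is $\ell\ne k$ with $P_{\ell k}>0$.

Let $n_0<j\le n-n_0$. With probability at least some $\pi>0$, independent of $j$ and $n$, all ratios other than $r$ at times $j-n_0,\dots,j+n_0$ lie in $[1/b,b]$. On this event, (13) and the positivity of $P^{n_0}$ bound the ratios between entries of $\phi$, and between entries of $\phi'$, by a constant. Hence

$$\frac{V-V'}U\ge\frac{\phi_\ell P_{\ell k}\phi'_k}{b\,\|\phi\|\,\|\phi'\|}\ge t_0$$

for a constant $t_0>0$. Summing (29) over all replacements and using (28) gives $\rho-\rho_c\ge\pi f_k(t_0)>0$. ∎

The reversal does not require exact cancellation. By (28), changing the entries of $A$ by factors in $[e^{-\varepsilon},e^{\varepsilon}]$ changes each rate by at most $\varepsilon$. Thus, for the signals of Example 1 built from uniform weights, consensus remains faster for all nearby combination matrices, including the nonsingular ones.

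## VI. Conclusion

For fixed primitive networks, finitely many events and finite divergences, the prevailing-signal hypothesis of [1] can be replaced by the exact condition $\kappa>0$. When it holds, the network regret either decays exponentially or is asymptotic to $1/(\kappa i)$. When it fails, almost surely no agent learns, and the surviving false events are those in $\mathcal K$. In identifiable models with positive self-weights, diffusion is strictly faster than consensus for independent signals, but it can be slower for dependent ones. These results are asymptotic, and finite-time bounds are not addressed here.

## References

[1] X. Zhao and A. H. Sayed, "Learning over social networks via diffusion adaptation," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2012.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, no. 1, pp. 210–225, 2012.

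[3] P. Molavi and A. Jadbabaie, "On non-Bayesian social learning," arXiv:1103.4395, 2011.

[4] A. Jadbabaie, P. Molavi, and A. Tahbaz-Salehi, "Information heterogeneity and the speed of learning in social networks," Columbia Business School working paper, 2013.

[5] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*, Now Publishers, 2025.

[6] R. Parasnis, M. Franceschetti, and B. Touri, "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695, 2020.

[7] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741, 2022.

[8] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[9] H. Hennion, "Limit theorems for products of positive random matrices," *Ann. Probab.*, vol. 25, 1997.

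[10] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[11] V. Protasov and A. Voynov, "Matrix semigroups with constant spectral radius," arXiv:1407.6568, 2014.

[12] D.-J. Feng, C.-H. Lo, and S. Shen, "Lyapunov exponents for products of matrices," arXiv:1702.07251, 2017.

[13] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[14] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[15] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[16] Z. Ji and M. Telgarsky, "The implicit bias of gradient descent on nonseparable data," in *Proc. Conf. Learning Theory*, 2019.

[17] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6217–6234, 2012.
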